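\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{\bf Group testing with a few spare tests:\\ the price of a worst-case guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dorfman and Sterrett procedures save tests on average, but on an unfavorable population of size $N$ they use many more than $N$ tests. We ask how efficient a procedure can be if it must classify everyone correctly and may never use more than $N+b$ tests. We assume error-free tests and independent individuals with a fixed prevalence $p$ below Ungar's cut-off point. For fixed $b$ and $N\to\infty$, we prove that the fraction of the optimal expected saving that has to be given up is exactly $\{p/(1-p)^2\}^b$. This holds among all sequential procedures and also among nested ones, and it can be attained without knowing $p$. For nested procedures we determine the optimal expected number of tests to within an additive constant depending only on $p$, for all $N$ and $b$. The lower bounds rest on a sharp extension of Ungar's theorem from the mean of the number of tests to its exponential moments.
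\end{abstract}

\noindent{\it Keywords:} Gambler's ruin; optimal design; robustness; Ungar's cut-off point.

\section{Introduction}
\label{se:I}
A laboratory that has $N$ samples and $N$ test kits can be sure of classifying every sample. Group testing, introduced by \citet{D1943}, gives up this certainty in exchange for a smaller expected number of tests. The purpose of this article is to find out how much of the expected saving can be kept when the laboratory has only a few kits to spare and must still be sure to finish.

We work in the binomial model. Each of $N$ individuals is positive with probability $p=1-q$, independently of the others. A test of a group shows, without error, whether the group has a positive member. A {\it procedure} chooses groups sequentially and must always classify all individuals correctly; $T$ denotes its number of tests. \citet{U1960} proved that one-by-one testing minimizes $\EE T$ for $N\ge2$ if and only if $p\ge p_U=(3-\sqrt5)/2$. Unless stated otherwise we assume $0<p<p_U$, which means that
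\[
r=\frac{p}{q^2}<1,\qquad d=q^2-p>0 .
\]

\noindent{\it The classical procedures in the worst case}\\
\citet{MA2019} compared the Dorfman procedure $D$, its modification $D'$, the procedure $S$ of \citet{S1957}, and the optimal nested procedure of \citet{SG1959}. They also examined robustness to a misspecified $p$, and they recommended the last two procedures. In the worst case the comparison looks different. A group of $m\ge2$ positive individuals takes $m+1$ tests under $D$ and $D'$, but $2m-1$ tests under $S$. If only $N+b$ tests are available, a partition for $D$, $D'$ or $S$ can therefore contain at most $b$ groups of size greater than one. Each group saves at most $1/p$ tests on average, so for fixed $b$ the saving per person tends to zero.

\medskip
\noindent{\it Procedures with $b$ spare tests}\\
We say that a procedure {\it has $b$ spare tests} if $T\le N+b$ for every possible state of the population. This guarantee remains valid however wrong the assumed $p$ is, and even if the individuals are dependent. With $b=0$ only one-by-one testing is possible: when two or more unclassified individuals are first pooled, everyone still unclassified may be positive, and each of them then needs a further test. We take $b$ to be a positive integer.

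Let $\cG$ be the class of all procedures and $\cN$ the class of nested procedures (Section~\ref{sse:cycles}). For $\cA\in\{\cG,\cN\}$, let $E_\cA(N)$ be the minimum of $\EE T$ over $\cA$, and let $E_\cA(N,b)$ be the minimum over the members of $\cA$ that have $b$ spare tests. Randomized procedures are mixtures of deterministic ones and do not lower these minima. By subadditivity, $e_\cA=\lim_N E_\cA(N)/N$ exists. Our main finding is that, in both classes and for fixed $p$ and $b$,
\begin{equation}
\label{eq:main}
\lim_{N\to\infty}\frac{E_\cA(N,b)}{N}=r^b+(1-r^b)\,e_\cA .
\end{equation}
At $p=0.05$, for example, one spare test preserves $94.5\%$ of the optimal saving in a large population, and no procedure preserves more. The proof does not require the value of $e_\cG$ or any description of an optimal procedure.

\medskip
\noindent{\it Earlier work}\\
The closest earlier result is Ungar's theorem, and Appendix~\ref{A:a} adapts his idea of replacing a last pooled test and comparing the two plans on matched states. The pairwise testing algorithm was studied by \citet{YH1990}, and the moments and limit law of its number of tests were obtained by \citet{CS2024}. The unconstrained nested problem was analyzed asymptotically by \citet{ZP2016}. Worst-case criteria are standard in combinatorial and competitive group testing \citep{DH2000}, and \citet{A2019} treats the worst-case and the average-case problem separately. In coding theory, the analogues of our two criteria are length-limited codes \citep{LH1990} and the exponential mean length of \citet{C1965}. We are not aware of an earlier determination of the minimal expected number of group tests subject to a limit $N+b$.

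Section~\ref{sec:U} extends Ungar's theorem. Section~\ref{sec:opt} gives a lower bound for a finite population and a procedure that attains \eqref{eq:main} without knowledge of $p$. Section~\ref{sec:N} solves the nested problem up to a bounded error and compares the answer with $D'$ and $S$. The proofs are in Appendices~\ref{A:a} to~\ref{A:d}.

\section{An exponential form of Ungar's theorem}
\label{sec:U}
\subsection{Pairwise testing and the reserve}
At any moment, define the {\it reserve} to be
\[
c=b+(\text{number of individuals classified})-(\text{number of tests performed}).
\]
A procedure has $b$ spare tests exactly when its final reserve is always nonnegative.

The pairwise testing algorithm repeats the following {\it pair cycle}. Two individuals are tested together, and if the result is positive the first is tested alone. If the first is negative, the second is declared positive. If the first is positive, the second returns to the unclassified population. The reserve changes by
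\begin{equation}
\label{eq:steps}
+1,\quad 0,\quad -1\qquad\text{with probabilities}\qquad q^2,\quad pq,\quad p .
\end{equation}
It is therefore a random walk with drift $d$, and $r^c$ is a martingale. By the gambler's ruin formula \citep{F1950}, the walk started at $b$ reaches a level $j>b$ before $0$ with probability $(1-r^b)/(1-r^j)$, and it ever reaches $0$ with probability $r^b$.

This suggests \eqref{eq:main}. One builds a reserve by pair cycles and then changes to an efficient procedure. With probability about $r^b$ the reserve runs out first, and the remaining individuals are tested one by one. The difficulty is to show that nothing is safer. A general procedure can leave positive groups unresolved, let them overlap, and recover many tests at once by inference.

\subsection{The inequality}
\begin{result}
\label{res:1}
Let $N\ge2$, $0<p<1$ and $z>1$. The inequality $\EE z^T\ge z^N$ holds for every procedure if and only if $pz\ge q^2$.
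\end{result}

The proof is in Appendix~\ref{A:a}. Result~\ref{res:1} locates the cut-off point for a risk-averse laboratory whose loss is $z^T$. For $p\ge p_U$, letting $z\downarrow1$ gives Ungar's bound $\EE T\ge N$. Unlike that bound, Result~\ref{res:1} also restricts all procedures when $p<p_U$. Taking $z=1/r$ gives $\EE r^{N+b-T}\ge r^b$, so every procedure with $b$ spare tests satisfies
\[
\PP(T\le N-j)\le\frac{1-r^b}{1-r^{b+j}},\qquad j=1,2,\ldots .
\]
The bound is approached as $N\to\infty$ by using pair cycles until the reserve is $0$ or $b+j$, and individual tests afterwards.

\section{Optimality with $b$ spare tests}
\label{sec:opt}
\subsection{A lower bound for a finite population}
\begin{result}
\label{res:2}
Let $0<p<p_U$ and $\cA\in\{\cG,\cN\}$. There is a constant $C$, depending only on $p$, such that for all $N\ge2$ and $b\ge1$ every procedure in $\cA$ with $b$ spare tests satisfies
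\begin{equation}
\label{eq:lower}
\EE T\ \ge\ E_\cA(N)+\rho\,r^b\{N-E_\cA(N)\}-C\,b\,r^b\log N-2
\end{equation}
with $\rho=1$. If the first test is on a group of three or more individuals, then \eqref{eq:lower} holds with $\rho=1+pd$.
\end{result}

The proof is in Appendix~\ref{A:b}. It shows that, with probability at least about $r^b$, nearly all tests are spent on single individuals about whom nothing is known. Without the limit, these individuals could be set aside and classified optimally at the end. The procedure so obtained cannot do better than $E_\cA(N)$, so the original one must be worse by the amount saved.

\subsection{A large population and robustness to $p$}
\begin{result}
\label{res:3}
Fix $b\ge1$ and $\cA\in\{\cG,\cN\}$. For each $N$ there is a procedure in $\cA$ with $b$ spare tests, not depending on $p$, such that
\[
\frac{\EE T}{N}\longrightarrow r^b+(1-r^b)\,e_\cA\qquad\text{for every fixed }p\in(0,p_U).
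\]
Moreover, \eqref{eq:main} holds for every such $p$.
\end{result}

The proof is in Appendix~\ref{A:c}. Learning $p$ in the course of testing is an old idea \citep{SG1966}. Here it is done by individual tests, which leave the reserve unchanged. To first order, then, ignorance of $p$ costs nothing, whereas the guarantee costs the fraction $r^b$ of the saving.

Since $e_\cA<1$, Results~\ref{res:2} and~\ref{res:3} have a consequence for design. For fixed $p\in(0,p_U)$ and $b$, and all sufficiently large $N$, {\it no optimal procedure with $b$ spare tests begins with a group of more than two individuals}. This is true however small $p$ is, although the optimal group sizes for $D$, $D'$ and $S$ tend to infinity as $p\downarrow0$.

\section{The optimal nested procedure with $b$ spare tests}
\label{sec:N}
\subsection{Cycles and coding theory}
\label{sse:cycles}
A nested procedure \citep{SG1959} is a sequence of {\it cycles}. A cycle begins with a test of a group of unclassified individuals, and ends at once if the result is negative. Otherwise the group becomes the defective set. As long as the defective set has two or more members, a nonempty proper subset is tested. A negative subset is removed from the defective set, and a positive subset replaces it. The cycle ends when one member is left, who is positive. Between cycles the unclassified individuals are independent with prevalence $p$. An individual test is a cycle of size one.

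The unconstrained rate $e_\cN$ is known \citep[see][]{ZP2016}. We recall its derivation in the form that we need. Let $k\ge2$ be defined by
\[
q^k+q^{k+1}\le1<q^{k-1}+q^k,
\]
and put $\ell=\lfloor\log_2k\rfloor$. \citet{GV1975} proved that the following code of \citet{G1966} has the smallest mean length among binary prefix codes for the distribution $pq^{j-1}$, $j\ge1$. The quotient of $j-1$ by $k$ is written in unary. The remainder is then written with $\ell$ digits if it is less than $2^{\ell+1}-k$, and with $\ell+1$ digits otherwise.

Consider a cycle that starts with $m$ individuals, uses $t$ tests and classifies $\nu$ individuals. The group can be ordered so that the cycle finds its first positive member, and hence $\EE\nu=(1-q^m)/p$. Repeating the cycle along an infinite population until a positive is found gives a prefix code for the position of the first positive. Its mean length is $\EE t/(1-q^m)=\EE t/(p\,\EE\nu)$. The Golomb word lengths are realized by a cycle of size $k$, which we call the {\it Golomb cycle}. Thus the minimum of $\EE t/\EE\nu$ over all cycles is
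\begin{equation}
\label{eq:e}
e=p\left(\ell+1+\frac{q^{2^{\ell+1}-k}}{1-q^k}\right).
\end{equation}

Call $\EE t-e\,\EE\nu\ge0$ the {\it loss} of a cycle. Every nested procedure satisfies
\begin{equation}
\label{eq:loss}
\EE T-eN=\EE(\text{sum of the losses of the cycles used}).
\end{equation}
The Golomb cycle has loss $0$, an individual test has loss $s$, and a pair cycle has loss $ad$, where
\[
s=1-e>0,\qquad a=\frac{s(1+q)}{d}-1\ge0 .
\]
Using Golomb cycles until fewer than $k$ individuals remain, we obtain
\begin{equation}
\label{eq:nested}
eN\le E_\cN(N)\le eN+k,
\end{equation}
so $e_\cN=e$. Comparing the Golomb codes with parameters $2$ and $3$ shows that $a>0$ exactly when $q^2+q^3>1$, that is, when $p<0.2451\ldots$\,.

\subsection{The optimum up to a bounded error}
Let $L=\max\{k,\lceil\log_{1/r}N\rceil\}$, and consider the following rule, applied between cycles.

\medskip
\noindent{\it Threshold procedure}
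\begin{itemize}
\item[(i)] If $c=0$, or fewer than $k$ individuals remain, finish one by one.
\item[(ii)] Otherwise use a pair cycle if $c\le L$, and a Golomb cycle if $c>L$.
\end{itemize}
A Golomb cycle lowers the reserve by at most $k$, so this procedure has $b$ spare tests.

\begin{result}
\label{res:4}
Let $0<p<p_U$. For all $N\ge1$ and $b\ge1$,
\begin{equation}
\label{eq:exact}
E_\cN(N,b)=eN+s\,r^bN+a\,(1-r^b)\,\bigl(\log_{1/r}N-b\bigr)^{+}+O(1),
\end{equation}
where $x^+=\max(x,0)$ and the error is bounded by a constant depending only on $p$. The expected number of tests of the threshold procedure satisfies the same formula.
\end{result}

The proof is in Appendix~\ref{A:d}. The second term of \eqref{eq:exact} is the cost of exhausting the reserve, and the third is the cost of building it. For fixed $p$, the guarantee costs a bounded number of tests in the nested class if and only if $b\ge\log_{1/r}N-O(1)$. The same condition is necessary in the class of all procedures, by Result~\ref{res:2} and the bound $N-E_\cG(N)\ge sN-k$.

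\subsection{A comparison with Procedures $D'$ and $S$}
Table~\ref{t:1} evaluates \eqref{eq:main} for the nested class. At $p=0.01$ and $p=0.05$, a single spare test for the whole population already gives a smaller limiting mean than Procedure $S$, whose worst case is close to $2N$. At higher prevalence more spare tests are needed. The entries are limits, and for moderate $N$ the last two terms of \eqref{eq:exact} may matter.

\begin{table}[ht]
\caption{Tests per 100 individuals as $N\to\infty$. The optimal group sizes and the means for $D'$ and $S$ are those of Table 1 in \citet{MA2019}. For every fixed $b$ the limiting worst case is 100.}
\label{t:1}
\begin{center}
\small
\begin{tabular}{lrrrrrrrr}
\toprule
&\multicolumn{2}{c}{$D'$}&\multicolumn{2}{c}{$S$}&\multicolumn{4}{c}{Optimal nested mean}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}\cmidrule(lr){6-9}
$p$&mean&worst&mean&worst&$b=1$&$b=2$&$b=3$&no limit\\
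\midrule
0.01&19.47&110&15.17&193& 9.04& 8.11& 8.11& 8.11\\
0.05&41.81&120&35.98&186&32.75&29.03&28.82&28.81\\
0.10&57.57&125&52.29&180&53.76&48.06&47.35&47.25\\
0.20&77.87&133&74.93&167&81.29&75.44&73.62&72.79\\
0.30&90.50&150&90.50&150&95.67&93.01&91.39&88.82\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Summary}
Ungar's theorem says that pooling pays when $p/q^2<1$. We have shown that the same ratio measures the risk of pooling. In a large binomial population with error-free tests, a laboratory with $b$ spare tests must give up the fraction $(p/q^2)^b$ of the optimal expected saving, and need not give up more. For known $p$, a procedure that tests pairs while its reserve is small and uses Golomb cycles otherwise is optimal among nested procedures, up to a number of tests that depends only on $p$.

Two limitations should be noted. In the class of all procedures our upper bound has an error $o(N)$, and we do not determine the second-order term. Also, the constants depend on $p$, so the results do not cover a prevalence that tends to zero as $N$ grows.

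\section*{Appendix}
\appendix
\section{Proof of Result \ref{res:1}}
\label{A:a}
A {\it state} is a vector $x\in\{0,1\}^N$, with $1$ for positive, and $P(x)$ is its probability. A procedure is a binary tree. At each node, let $F$ be the set of states consistent with the results so far. An individual is {\it classified} if the corresponding coordinate is constant on $F$.

We may remove known negatives from every group and omit every test whose result is known, since this does not increase $T$ in any state. Following Ungar, we call the resulting procedure {\it reasonable}. Its groups consist of unclassified individuals, both results of each test are possible, and its leaves correspond to the $2^N$ states. Nested procedures, as defined in Section~\ref{sse:cycles}, are reasonable. An unclassified individual has been in no negative test. Hence {\it changing an unclassified coordinate from $0$ to $1$ keeps a state in $F$}.

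A test is {\it pooled} if its group has at least two members. Let $J$ be the total number of individuals in negative pooled tests. We prove a stronger inequality than Result~\ref{res:1} requires, for use in Appendix~\ref{A:b}.

\begin{lemma}
\label{lem:exp}
Let $0<p<1$, $z>1$ and $0<\theta\le1$ satisfy
\begin{equation}
\label{eq:cond}
2(1-\theta)\le(1-1/z)(rz-1).
\end{equation}
Then every reasonable procedure satisfies $\EE[z^{T-N}\theta^J]\ge1$. If its first group has at least three members, then $\EE[z^{T-N}\theta^J]\ge1+(z-1)p^2$.
\end{lemma}

\begin{proof}
For $m\ge2$ put $\sigma_m=(z-1)(1-q^{m-1})-q^m(1-\theta^mz^{1-m})$. By \eqref{eq:cond} and $m\le2(m-1)$,
\[
1-\theta^mz^{1-m}\le m(1-\theta)+(m-1)(1-1/z)\le(m-1)(z-1)r .
\]
Therefore
\[
\sigma_m\ge(z-1)\{1-q^{m-1}-(m-1)pq^{m-2}\}.
\]
The expression in braces is the probability of at least two positives among $m-1$ individuals. So $\sigma_2\ge0$, and $\sigma_m\ge(z-1)p^2$ for $m\ge3$.

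A {\it plan} for a nonempty set $F$ of states is a decision tree of individual tests, none repeated along a path, that identifies every $x\in F$. Writing $t(x)$ for its number of tests, define
\[
\Phi(F)=\min_{\text{plans for }F}\ \sum_{x\in F}P(x)z^{t(x)} .
\]
Then $\Phi(\{0,1\}^N)=z^N$ and $\Phi(\{x\})=P(x)$.

Consider a node of the procedure at which a group $G$ of size $m$ splits $F$ into the negative part $F^-$ and the positive part $F^+$. If $m=1$, clearly
\begin{equation}
\label{eq:single}
z\Phi(F^+)+z\Phi(F^-)\ge\Phi(F).
\end{equation}
We claim that for $m\ge2$
\begin{equation}
\label{eq:pooled}
z\Phi(F^+)+z\theta^m\Phi(F^-)\ge\Phi(F)+\sigma_m z^mq^{-m}\Phi(F^-).
\end{equation}

Let $\Pi^\pm$ be optimal plans for $F^\pm$, with numbers of tests $t^\pm$. Build a plan for $F$ as follows. Test the members of $G$ in turn until a positive is found. If there is none, run $\Pi^-$, and otherwise run $\Pi^+$, reusing the results already known. On $x\in F^-$ this takes at most $m+t^-(x)$ tests. On $x\in F^+$, the plan $\Pi^+$ must test every negative member of $G$, because making that member positive gives another state of $F^+$. The new plan therefore takes at most $t^+(x)+1$ tests. It takes at most $t^+(x)$ tests on the set $Y$ of states in $F^+$ on which $\Pi^+$ tests all of $G$. Hence
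\begin{equation}
\label{eq:new}
\Phi(F)\le z^m\Phi(F^-)+z\Phi(F^+)-(z-1)\sum_{x\in Y}P(x)z^{t^+(x)} .
\end{equation}

To bound the last sum, take $y\in F^-$ and a word $w\in\{0,1\}^m$ whose first $m-1$ letters are not all zero. Every state that agrees with $y$ outside $G$ and is not zero on $G$ belongs to $F^+$. Run $\Pi^+$, answering tests outside $G$ according to $y$, and answering the $j$th test of a member of $G$ by $w_j$. While some member of $G$ is untested, at least two states of $F^+$ agree with the answers. This is clear if two members are untested. If only one is, it holds because a positive answer has already been given in $G$. The run thus tests all of $G$ and identifies a state $x(w,y)\in Y$, with
\[
P(x(w,y))=P(y)(p/q)^{|w|},
\]
where $|w|$ is the number of ones in $w$. The state $x(w,y)$ determines both $y$ and $w$.

For fixed $w$, the tests made outside $G$ form a plan for $F^-$, which uses $t^+(x(w,y))-m$ tests on $y$. It follows that
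\[
\sum_{x\in Y}P(x)z^{t^+(x)}\ge\sum_w(p/q)^{|w|}z^m\Phi(F^-)=(1-q^{m-1})q^{-m}z^m\Phi(F^-).
\]
Substituting this in \eqref{eq:new} gives \eqref{eq:pooled}.

Applying \eqref{eq:single} and \eqref{eq:pooled} from the root to the leaves, we get $\sum_xP(x)z^{T(x)}\theta^{J(x)}\ge z^N$. If the first group has size $m\ge3$, then $\Phi(F^-)=q^mz^{N-m}$ at the root. The last term of \eqref{eq:pooled} then adds $\sigma_mz^N\ge(z-1)p^2z^N$ to this bound.
\end{proof}

\begin{proof}[Proof of Result \ref{res:1}]
If $pz\ge q^2$, apply Lemma~\ref{lem:exp} with $\theta=1$. If $pz<q^2$, use one pair cycle and then test one by one. By \eqref{eq:steps},
\[
\EE z^{T-N}=q^2/z+pq+pz=1+(z-1)(p-q^2/z)<1. \qedhere
\]
\end{proof}

\section{Proof of Result \ref{res:2}}
\label{A:b}
We may assume that the procedure is reasonable. Call the group of a positive pooled test {\it open} as long as none of its members is known to be positive. Call an individual test {\it free} if the individual belongs to no open group when tested. Let $W$ be the number of free tests, and put $M=N-W$ and $g(n)=n-E_\cA(n)\ge0$.

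\begin{lemma}
\label{lem:aside}
Every reasonable procedure in $\cA$ satisfies $\EE T\ge E_\cA(N)+\EE g(W)$.
\end{lemma}

\begin{proof}
Let $X$ be the true state and $\xi$ an independent simulated copy. Follow the tree of the procedure, but at a free test of individual $i$, set $i$ aside untested and use $\xi_i$ as the result. For a node $v$, let $X^v$ be $X$ with the coordinates set aside before $v$ replaced by those of $\xi$. We claim that $v$ is reached if and only if $X^v\in F_v$, where $F_v$ is the set of consistent states at $v$.

This follows by induction along the tree. A test that is not free contains nobody who has been set aside, so its result is the same for $X$ and $X^v$. At a free test of $i$, each earlier test containing $i$ was positive and contains another individual who is positive throughout $F_v$. Membership in $F_v$ therefore does not depend on coordinate $i$, and we may replace $X_i$ by $\xi_i$.

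Consequently each leaf is reached with its original probability, and the individuals not set aside are classified correctly. Given the leaf, the true values of the $W$ individuals set aside are independent with prevalence $p$. Classify them by an optimal procedure of $\cA$. The result is a randomized procedure with mean $\EE T-\EE g(W)$. It is nested if the original is, because the free tests of a nested procedure are exactly its cycles of size one. Its mean is thus at least $E_\cA(N)$.
\end{proof}

\begin{lemma}
\label{lem:count}
There is $\gamma>0$, depending only on $p$, such that every reasonable procedure with $b$ spare tests satisfies
\[
\PP\{M>\gamma(b+J+\log N)\}\le1/N .
\]
\end{lemma}

\begin{proof}
Let $K^+$ and $K^-$ count the positive and negative pooled tests. Let $I^+$ and $I^-$ count the positive and negative individual tests that are not free. Let $Z$ count the positive individuals who are never tested alone. Every negative individual is in exactly one negative test, so
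\[
M=I^++I^-+J+Z,\qquad T-N=K^++K^--J-Z\le b .
\]

An individual counted by $Z$ is the only positive member of some pooled test, since otherwise making that individual negative would change no result. Assign such a test to the individual. To an individual counted by $I^+$, assign a pooled test whose group contains the individual and is open when the individual is tested. No test is assigned twice: a group of the first kind has only one positive member, and a group of the second kind ceases to be open. Hence $I^++Z\le K^+$. With $u=b+J$ we conclude that
\begin{equation}
\label{eq:counts}
K^+\le Z+u,\qquad I^+\le u,\qquad K^-\le u .
\end{equation}

Define a probability distribution $Q$ on the leaves by walking down the tree at random. Take the positive branch with probability $p$ at a free test, $1-\sqrt q$ at any other individual test, and $\sqrt p$ at a pooled test. Put $\kappa=(1-\sqrt q)\sqrt p\,(1-\sqrt p)$. By \eqref{eq:counts} and $p<q$,
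\[
\frac{Q(x)}{P(x)}=\frac{(1-\sqrt q)^{I^+}q^{I^-/2}\,p^{K^+/2}(1-\sqrt p)^{K^-}}{p^{I^++Z}\,q^{I^-+J}}
\ge\frac{\kappa^u}{p^{I^++Z/2}\,q^{I^-/2+J}}\ge\kappa^uq^{-M/2}.
\]
The left side has mean $1$. By Markov's inequality, $\kappa^uq^{-M/2}\le N$ with probability at least $1-1/N$. Taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of Result \ref{res:2}]
For $n\le N$ we have $E_\cA(n)\le E_\cA(N)+k$. For $\cN$ this follows from \eqref{eq:nested}, and for $\cG$ it follows by adding $N-n$ simulated individuals. Thus $g(W)\ge(g(N)-k-M)^+$. Put
\[
h=g(N)-k-\gamma(b+\log N)\le N .
\]
If $h\le0$, then \eqref{eq:lower} follows from $\EE T\ge E_\cA(N)$, provided that $C$ is large enough. Suppose that $h>0$. Lemmas~\ref{lem:aside} and~\ref{lem:count} give
\begin{equation}
\label{eq:hinge}
\EE T\ge E_\cA(N)+\EE(h-\gamma J)^+-1 .
\end{equation}
Choose
\[
\eta=\frac{\gamma\log N}{h},\qquad\theta=\exp(-\eta),\qquad z=\frac1r\left(1+\frac{2\eta}{1-r}\right).
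\]
Then $(1-1/z)(rz-1)\ge2\eta\ge2(1-\theta)$, so \eqref{eq:cond} holds. Also $(z-1)p^2\ge pd$. Since $T-N\le b$, Lemma~\ref{lem:exp} yields, with the appropriate value of $\rho$,
\[
\EE\theta^J\ge\rho z^{-b}\ge\rho\,r^b\left(1-\frac{2b\eta}{1-r}\right).
\]
For every $j\ge0$ we have $(h-\gamma j)^+\ge h(\theta^j-1/N)$. Indeed, the right side is convex in $j$, is less than $h$ at $j=0$, and is nonpositive for $j\ge h/\gamma$. Therefore
\[
\EE(h-\gamma J)^+\ge\rho\,r^b\left(h-\frac{2b\gamma\log N}{1-r}\right)-1 .
\]
Insert this in \eqref{eq:hinge} and use the definition of $h$. As $b\ge1$, $N\ge2$ and $\rho\le2$, we obtain \eqref{eq:lower}.
\end{proof}

\section{Proof of Result \ref{res:3}}
\label{A:c}
\begin{proof}
Let $n_0=\lceil N^{2/3}\rceil$ and $m=\lfloor(\log_2N)/10\rfloor$. If $m=0$, test one by one. Otherwise proceed as follows.
\begin{enumerate}
\item Test $n_0$ individuals one by one, and let $\hat p$ be the proportion of positives.
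\item Use pair cycles until the reserve is $0$ or $b+n_0$.
\item As long as the reserve is at least $2^m$, classify the next block of $m$ individuals by a fixed reasonable procedure of $\cA$ that is optimal for $m$ individuals at prevalence $\hat p$.
\item Test all remaining individuals one by one.
\end{enumerate}
If too few individuals remain for a cycle or a block, go to Step 4. A reasonable procedure for $m$ individuals has $2^m$ leaves and so uses fewer than $2^m$ tests. The reserve is therefore nonnegative after each cycle and each block, and $T\le N+b$.

Fix $p\in(0,p_U)$. By Chebyshev's inequality, $|\hat p-p|\le N^{-1/4}$ with probability tending to one. In an unlimited population, Step 2 takes at most $n_0/d$ cycles on average and ends at $0$ with probability at most $r^b$. So with probability at least $1-r^b-o(1)$ we enter Step 3 with $|\hat p-p|\le N^{-1/4}$, with reserve $b+n_0$, and after at most $N^{3/4}$ pair cycles. Condition on any such history.

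The distributions of a block under $p$ and $\hat p$ differ by at most $mN^{-1/4}$ in total variation. The mean number $\mu$ of tests per block therefore satisfies
\[
\mu\le E_\cA(m)+2^{m+1}mN^{-1/4}=m\{e_\cA+o(1)\},
\]
which is less than $m$ for large $N$. The numbers of tests in successive blocks are independent, with variances at most $4^m$. By Kolmogorov's inequality, their first $\lfloor N/m\rfloor$ partial sums all lie within $n_0/2$ of their means, except with probability at most
\[
4N\cdot4^m/n_0^2\le4N^{-2/15}.
\]
When they do, the reserve between blocks stays above $n_0/2\ge2^m$. Step 3 then continues until fewer than $m$ individuals remain, and $T\le\{e_\cA+o(1)\}N$.

In all other cases $T\le N+b$. Hence $\limsup\EE T/N\le r^b+(1-r^b)e_\cA$. Result~\ref{res:2} shows that $\liminf E_\cA(N,b)/N$ is at least the same quantity, which proves both assertions.
\end{proof}

\section{Proof of Result \ref{res:4}}
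\label{A:d}
All constants in this appendix depend only on $p$. A nested procedure uses at most $N^2$ tests, so we may assume that $N$ exceeds a suitable constant. Then $L=\lceil\log_{1/r}N\rceil\ge k$, and
\begin{equation}
\label{eq:L}
r<Nr^L\le1 .
\end{equation}
It suffices to prove \eqref{eq:exact} with $L$ in place of $\log_{1/r}N$.

\begin{proof}[Proof of the upper bound]
Run the threshold rule, with the same $L$, on an unlimited population. Let $\psi$ be the probability that the reserve reaches $0$, and let $U_\infty$ be the total number of pair cycles. The finite procedure agrees with this process until fewer than $k$ individuals remain. By \eqref{eq:loss},
\begin{equation}
\label{eq:up}
\EE T-eN\le s(k+N\psi)+ad\,\EE U_\infty .
\end{equation}

If $b\le L$, the process begins with a stretch of pair cycles that ends at $0$ or $L+1$. It ends at $0$ with probability at most $r^b$, and its mean length is
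\[
\frac1d\left\{(L+1)\frac{1-r^b}{1-r^{L+1}}-b\right\}\le\frac{(1-r^b)(L-b)}{d}+O(1).
\]
If $b>L$, there is no such stretch.

Under Golomb cycles the reserve is a random walk with bounded steps and positive drift $s\,\EE\nu$. With some probability $\pi>0$ it never falls below its starting value. The expected number of returns from above $L$ to $\{1,\ldots,L\}$ is thus at most $1/\pi$. Each return lands at $L+1-k$ or higher. It starts a stretch of pair cycles with mean length at most $k/d$, which ends at $0$ with probability at most $r^{L+1-k}=O(1/N)$. Therefore
\[
\psi\le r^b+O(1/N),\qquad d\,\EE U_\infty\le(1-r^b)(L-b)^++O(1),
\]
and \eqref{eq:up} gives the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
If $b\ge L$, the bound follows from \eqref{eq:nested} and \eqref{eq:L}. Let $b<L$, and take any nested procedure with $b$ spare tests. Between cycles, let $c$ be the reserve and $n$ the number of unclassified individuals. Let $U$ and $V$ be the numbers of pair cycles and of cycles of size one used so far. Stop the first time that one of the following holds:
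\begin{itemize}
\item[(i)] $c=0$;
\item[(ii)] $c=L$;
\item[(iii)] $0<c<L$ and $n\le N/2$;
\item[(iv)] $0<c<L$, $n>N/2$, and the next group has at least three members.
\end{itemize}
Before this time only individual tests and pair cycles are used. A step $\Delta$ of \eqref{eq:steps} satisfies $\EE\Delta=d$, $\EE r^\Delta=1$ and $\EE[\Delta r^\Delta]=-d$. Hence $r^c$, $c-dU$ and $(c+dU)r^c$ are martingales up to this bounded stopping time. From now on $c,n,U,V$ denote the values at that time. Then
\begin{equation}
\label{eq:stop}
\EE r^c=r^b,\qquad d\,\EE U=\EE c-b\le L,\qquad\EE[Ur^c]\le br^b/d=O(1).
\end{equation}
Also $n\ge N/2-2$ and $n+V\ge N-2U$.

The rest of the procedure is a nested procedure for $n$ individuals with $c$ spare tests. Write its conditional mean number of tests as $en+R$, so that $R\ge0$. By \eqref{eq:loss} and \eqref{eq:stop},
\begin{equation}
\label{eq:dec}
\EE T-eN=\EE[sV+R+ac]-ab .
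\end{equation}
We show that there is a random variable $\varepsilon\ge0$ with $\EE\varepsilon=O(1)$ such that
\begin{equation}
\label{eq:point}
sV+R+ac\ge s\,r^c(N-2U)+aL(1-r^c)-\varepsilon .
\end{equation}

In case (i) the rest of the procedure tests one by one, so $R=sn$ and we may take $\varepsilon=0$. In case (ii) we may take $\varepsilon=1$, by \eqref{eq:L}.

In cases (iii) and (iv) it is enough to prove that
\[
B=sV+R-s\,r^c(n+V)
\]
is at least $a(L-c)-\varepsilon$. Apply Result~\ref{res:2} to the rest of the procedure, with $\rho=1$ in case (iii) and $\rho=1+pd$ in case (iv). Together with \eqref{eq:nested}, it gives $R\ge\rho\,s\,nr^c-C_1L^2r^c-2$ for a constant $C_1$. Thus
\[
B\ge s(1-r)V+\{(\rho-1)sn-C_1L^2\}r^c-2 .
\]

In case (iv) the expression in braces is at least $pdsN/4$ for large $N$. By \eqref{eq:L},
\[
B\ge\tfrac14\,pdsr\cdot r^{-(L-c)}-2\ge a(L-c)-O(1),
\]
because $r^{-j}$ grows faster than any linear function of $j$.

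In case (iii), suppose first that $U\le N/8$. Then $V\ge N/4$, and $B\ge aL$ for large $N$. If $U>N/8$, take $\varepsilon=C_1L^2+aL+2$. By \eqref{eq:stop} this event has probability at most $8L/(dN)$, so it contributes $O(L^3/N)=O(1)$ to $\EE\varepsilon$. This proves \eqref{eq:point}.

Taking expectations in \eqref{eq:point} and using \eqref{eq:stop} and \eqref{eq:dec}, we obtain
\begin{align*}
\EE T-eN&\ge s\,r^bN+aL(1-r^b)-ab-O(1)\\
&=s\,r^bN+a(1-r^b)(L-b)-ab\,r^b-O(1).
\end{align*}
Since $br^b$ is bounded, the proof is complete.
\end{proof}

\end{document}
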